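# On the Convexity of Chebyshev Sets for Bregman-Type Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a maximally monotone operator on $\mathbb R^n$ that is single-valued on its domain, strictly monotone and rectangular. We prove that, among its convex representations finite on $\operatorname{dom}S\times\operatorname{ran}S$, a typical one in the sense of Baire is a Legendre function whose Bregman-type distance obeys the Bunt–Motzkin theorem: a nonempty subset of $\operatorname{dom}S$ admits unique projections if and only if it is convex and relatively closed. Neither a potential nor coercivity is required. For single-valued paramonotone operators, strict monotonicity and rectangularity are also necessary. Moreover, the Bregman distance of any Legendre function on $\mathbb R^n$ can be turned into a Bregman-type distance obeying this theorem by an arbitrarily small relative change.

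**Keywords** Bregman distance · Chebyshev set · Maximally monotone operator · Fitzpatrick function · Baire category

**Mathematics Subject Classification** 47H05 · 41A65 · 52A41

## 1 Introduction and Preliminaries

Our starting point is the article [17], in which Martínez-Legaz, Tamadoni Jahromi and Naraghirad attach projection mappings to the Bregman-type distances of [10]; see [9] for the corresponding proximity operators. Such a distance is built from a maximally monotone operator $S$ and a convex representation $h$ of $S$. The results of [17] on projections assume continuity, strict convexity or differentiability of $h$ in its first variable. Two questions are left open. Which operators have such representations? And does uniqueness of projections characterize convexity?

For the Euclidean distance, the second question was answered by Bunt [8] and Motzkin [18]. Bauschke, Wang, Ye and Yuan [5] extended their theorem to the Bregman distance of a supercoercive Legendre function $f$, for closed sets inside $\operatorname{int}\operatorname{dom}f$. See [4] for a survey, [15] for Banach spaces and [16] for noncoercive functions. This theory rests on the representation $f(x)+f^*(x^*)$, which is available only for gradients, and supercoercivity cannot be dropped from it (see Proposition 20). As for the first question, Lipschitz strongly monotone operators on $\mathbb R^n$ are known to have uniformly convex representations with Lipschitz gradient [1].

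We address both questions in $\mathbb R^n$ by using the freedom to choose $h$. Our main result, Theorem 18, characterizes the single-valued maximally monotone operators that have a Legendre representation finite on $\operatorname{dom}S\times\operatorname{ran}S$. It shows that, for each of these operators, the Bunt–Motzkin theorem holds for a typical such representation.

We first collect the known results that we need, beginning with two topological lemmas. A continuum is a nonempty compact connected set, and $B(x,r)$ is a closed Euclidean ball.

**Lemma 1** [7] *Let $B\subset\mathbb R^n$ be a closed ball and $T:B\times[\rho_0,\rho_1]\to B$ be continuous. Then $\{(y,\rho):T(y,\rho)=y\}$ contains a continuum meeting both $B\times\{\rho_0\}$ and $B\times\{\rho_1\}$.*

**Lemma 2** (Sierpiński; see [12, Theorem 6.1.27]) *If a compact interval is the union of countably many pairwise disjoint closed sets, then at most one of them is nonempty.*

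Put $Z:=\mathbb R^n\times\mathbb R^n$. For $p=(x,x^*)$ and $q=(y,y^*)$ in $Z$, set
$$\pi(p):=\langle x,x^*\rangle,\qquad Jq:=(y^*,y),\qquad (p\,|\,q):=\langle p,Jq\rangle .$$
Thus $\pi(p-q)=\pi(p)+\pi(q)-(p\,|\,q)$. For a proper lower semicontinuous (lsc) convex function $h$ on $Z$, we write $h^\dagger(q):=h^*(Jq)$. Then $h(p)+h^\dagger(q)\ge(p\,|\,q)$, with equality if and only if $Jq\in\partial h(p)$.

The letter $S$ always denotes a maximally monotone operator on $\mathbb R^n$, with graph $G$, domain $U$ and range $V$. We put $\Omega:=U\times V$.

**Definition 3** (see [11, 13]) A *representation* of $S$ is an lsc convex function $h:Z\to\mathbb R\cup\{+\infty\}$ such that $h\ge\pi$, with equality exactly on $G$. The set of representations is denoted by $H(S)$.

Let $F(p):=\sup_{z\in G}\{(p\,|\,z)-\pi(z)\}$ be the Fitzpatrick function of $S$. Let $\sigma$ be the lsc convex envelope of the function equal to $\pi$ on $G$ and to $+\infty$ elsewhere.

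**Lemma 4** (see [11, 13], [3, Chap. 21], [20, Chap. 12])

(i) *$H(S)$ consists of the lsc convex functions $h$ with $F\le h\le\sigma$. One has $\sigma^\dagger=F$, and $h\mapsto h^\dagger$ is an order-reversing involution of $H(S)$.*

(ii) *$\operatorname{dom}F\subseteq\overline\Omega$.*

(iii) *If $S$ is single-valued on $U$, then $U$ is open and convex, and $S$ is continuous on $U$.*

The operator $S$ is *rectangular* if $F$ is finite on $\Omega$. This is the condition of Brezis and Haraux [6]. It holds for subdifferentials, for 3-cyclically monotone operators and for strongly monotone operators. A single-valued $S$ is *paramonotone* if $\langle x-y,Sx-Sy\rangle=0$ implies $Sx=Sy$, and *strictly monotone* if this equality implies $x=y$.

**Definition 5** Let $S$ be single-valued on $U$, let $h\in H(S)$, and let $X\subseteq U$ be nonempty. Following [10, 17], for $x\in\mathbb R^n$ and $y\in U$ we set
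$$D_h(x,y):=h(x,Sy)-\langle x,Sy\rangle,\qquad D_h(X,y):=\inf_{x\in X}D_h(x,y),$$
$$P^h_X(y):=\{x\in X:D_h(x,y)=D_h(X,y)\}.$$
We call $X$ *$h$-Chebyshev* if $P_X^h(y)$ is a singleton for every $y\in U$. We say that $h$ has the *Motzkin property* if the $h$-Chebyshev sets are exactly the nonempty convex subsets of $U$ that are closed in $U$.

A proper lsc convex function $g$ is *essentially strictly convex* if it is affine on no nondegenerate segment contained in $\operatorname{dom}\partial g$. It is *essentially smooth* if $\partial g$ has at most one element at every point. It is *Legendre* if it has both properties.

**Lemma 6** (see [19, Theorems 23.8, 26.1, 26.3], [20, Theorems 7.17, 12.35]) *Let $g,g_1,g_2,\dots$ be proper lsc convex functions on a Euclidean space.*

(i) *If $g$ is essentially smooth, then $\operatorname{dom}\partial g=\operatorname{int}\operatorname{dom}g$.*

(ii) *$g$ is essentially strictly convex if and only if $g^*$ is essentially smooth.*

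(iii) *If $\operatorname{dom}g_1$ meets $\operatorname{int}\operatorname{dom}g_2$, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$.*

(iv) *Suppose that $\operatorname{dom}g$ has interior points and $g_j\to g$ pointwise on a dense set. If $\xi_j\in\partial g_j(p_j)$ and $(p_j,\xi_j)\to(p,\xi)$, then $\xi\in\partial g(p)$.*

Sections 2 and 3 show that a typical representation is Legendre and has a certain flatness property. Section 4 derives the Motzkin property from these two facts.

## 2 Legendre Representations

From here to Theorem 17, **$S$ is single-valued on $U$, strictly monotone and rectangular.** Hence $\pi(z-w)>0$ for distinct $z,w\in G$. By Lemma 4(iii), applied to $S$ and $S^{-1}$, the set $\Omega$ is open and convex and $S:U\to V$ is a homeomorphism.

If $h\in H(S)$, $p\in\operatorname{dom}h$ and $z\in G$, then the points $(1-t)p+tz$ with $0<t\le1$ lie in $\Omega$, and the values of $h$ at them tend to $h(p)$ as $t\to0$. Therefore
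$$\text{every } h\in H(S) \text{ is the lsc hull of its restriction to }\Omega. \tag{1}$$

Our first lemma implies that there is room between $F$ and $\sigma$ at every point of $\Omega\setminus G$.

**Lemma 7** *If $\sigma(p)+\sigma(q)=(p\,|\,q)$, then $p=q$.*

**Proof** By the definition of $\sigma$, there are finitely supported probability measures $\mu_j,\nu_j$ on $G$, with barycenters $p_j\to p$ and $q_j\to q$, such that $\int\pi\,d\mu_j\to\sigma(p)$ and $\int\pi\,d\nu_j\to\sigma(q)$. Then
$$\varepsilon_j:=\iint\pi(z-w)\,d\mu_j(z)\,d\nu_j(w)=\int\pi\,d\mu_j+\int\pi\,d\nu_j-(p_j\,|\,q_j)\to0,$$
and the integrand of the double integral is nonnegative.

Let $z_0\in G$, and take $r>0$ with $B(z_0,2r)\subset\Omega$. The function $F$ is bounded on this ball. For $z\in G$ we have $\pi(z-w)\ge(z\,|\,u)-F(w+u)+\pi(w)$. Choosing $|u|\le r$ with $(z\,|\,u)=r|z|$, we obtain a constant $C>0$ such that
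$$\pi(z-w)\ge r|z|-C\qquad\text{for all } z\in G,\ w\in B(z_0,r). \tag{2}$$

Taking $w=z_0$ shows that $\mu_j$ and $\nu_j$ have bounded first moments. Along a subsequence they converge weakly to probability measures $\mu,\nu$ on the closed set $G$, and $\iint\pi(z-w)\,d\mu\,d\nu=0$. By strict monotonicity, $\mu$ and $\nu$ are the Dirac measure at one and the same point of $G$.

Now use (2) with $z_0$ equal to that point. For large $j$ we have $\nu_j(B(z_0,r))\ge1/2$, whence
$$\frac r4\int_{|z|\ge2C/r}|z|\,d\mu_j(z)\le\varepsilon_j\to0 .$$
Together with weak convergence, this gives $p_j\to z_0$. By symmetry $q_j\to z_0$, so $p=q$. □

It will be useful to work between bounds more general than $F$ and $\sigma$.

**Definition 8** A pair $(a,b)$ of elements of $H(S)$ is *admissible* if $a\le b$, the functions $a$ and $b^\dagger$ are finite on $\Omega$, and
$$b(p)+a^\dagger(q)=(p\,|\,q)\ \Longrightarrow\ p=q .$$
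We denote by $\mathcal H(a,b)$ the set of all $h\in H(S)$ that are finite on $\Omega$ and satisfy $a\le h\le b$. It carries the topology of uniform convergence on compact subsets of $\Omega$.

By Lemma 7, the pair $(F,\sigma)$ is admissible. If $(a,b)$ is admissible, so is $(b^\dagger,a^\dagger)$. Moreover,
$$a(p)=b(p)\ \text{ and }\ \partial a(p)\ne\emptyset\quad\Longrightarrow\quad p\in G. \tag{3}$$
Indeed, if $Jq\in\partial a(p)$, then admissibility gives $q=p$. So $b(p)+a^\dagger(p)=2\pi(p)$, which forces $b(p)=\pi(p)$. In particular, $a<b$ on $\Omega\setminus G$.

By (1), restriction identifies $\mathcal H(a,b)$ with the set of finite convex functions on $\Omega$ lying between $a$ and $b$. So $\mathcal H(a,b)$ is nonempty and completely metrizable. A subset is *residual* if it contains a countable intersection of dense open sets. Such a subset is dense, by Baire's theorem.

Since $b^\dagger$ is bounded on some ball $B(q_0,r)$ with $r>0$, for a suitable constant $C$ we have
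$$s(p):=(p\,|\,q_0)+r\sqrt{1+|p|^2}-C\le b(p)-1\qquad\text{for all }p\in Z. \tag{4}$$
The function $s$ is strictly convex, and its gradient is bounded and Lipschitz.

**Lemma 9** *If $(a,b)$ is admissible, then $\mathcal H(a,b)$ contains an essentially strictly convex function $k$ such that $k^\dagger$ is finite on $\Omega$.*

**Proof** The function $g_0:=(b^\dagger+1+|\cdot|^2)^\dagger$ is finite on $Z$ and satisfies $g_0\le b-1$, and $g_0^\dagger$ is finite on $\Omega$.

Write $b$ as the supremum of a sequence of affine functions $\ell_i$. Enumerate the functions $(1-\frac1m)\ell_i+\frac1m s$, for $i,m\ge1$, as $g_1,g_2,\dots$. They are strictly convex and satisfy $g_j<b$ and $\sup_{j\ge1}g_j=b$. Each grows at most linearly, so there are $\lambda_j>0$ with $\sum_{j\ge1}\lambda_j=1$ and $\sum_{j\ge1}\lambda_j|g_j|<\infty$ on $Z$. Put
$$k_j:=\max\{a,g_0,g_j\},\qquad k:=\sum_{j\ge1}\lambda_jk_j .$$
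The $k_j$ have a common affine minorant, so $k$ is lsc. Hence $k\in\mathcal H(a,b)$, and $k^\dagger\le g_0^\dagger$ is finite on $\Omega$.

Suppose that $k$ is affine on a nondegenerate segment $I\subseteq\operatorname{dom}\partial k$. Then each $k_j$ is finite and affine on $I$. Since $\pi$ is strictly convex on any segment joining distinct points of $G$, we have $I\not\subseteq G$. Take $p\notin G$ in the relative interior of $I$.

If $a(p)=b(p)$, then $k_1=a$ near $p$, because $a$ is lsc, $g_0$ and $g_1$ are continuous, and $g_0(p),g_1(p)<a(p)$. Also $\partial k_1(p)\neq\emptyset$ by Lemma 6(iii). This contradicts (3).

Thus $\max\{a,g_0\}(p)<b(p)$, and $g_j(p)>\max\{a,g_0\}(p)$ for some $j$. The restriction of $a$ to $I$ is finite and convex, hence continuous at $p$. So $k_j=g_j$ on a nondegenerate subsegment of $I$, contradicting the strict convexity of $g_j$. □

The next result is modelled on Klee's theorem that a typical convex body is smooth and strictly convex [14].

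**Proposition 10** (Typical representations are Legendre) *If $(a,b)$ is admissible, then the Legendre functions form a residual subset of $\mathcal H(a,b)$.*

**Proof** By Lemma 6(iv), for each integer $m\ge1$ the set of those $h\in\mathcal H(a,b)$ for which there are $p,\xi,\xi'\in B(0,m)$ with $\xi,\xi'\in\partial h(p)$ and $|\xi-\xi'|\ge1/m$ is closed. So the essentially smooth elements form a $G_\delta$ set. Exchanging the roles of points and subgradients, and using Lemma 6(ii), we get the same for the essentially strictly convex elements. It remains to show that both sets are dense.

Let $h\in\mathcal H(a,b)$ and $0<t<1$. With $k$ as in Lemma 9, the function $(1-t)h+tk$ is essentially strictly convex by Lemma 6(iii). It tends to $h$ as $t\to0$.

Now let $k$ be given by Lemma 9 for the pair $(b^\dagger,a^\dagger)$. Since $G\subseteq\operatorname{dom}h^\dagger\cap\operatorname{int}\operatorname{dom}k$, the function $(1-t)h^\dagger+tk$ is again essentially strictly convex. Hence
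$$h_t:=\big((1-t)h^\dagger+tk\big)^\dagger$$
is essentially smooth. It lies between $a$ and $b$, and $h_t\le(1-t)h+tk^\dagger$. So $h_t\in\mathcal H(a,b)$ and $\limsup_{t\to0}h_t\le h$ on $\Omega$. On the other hand, applying (1) to $h^\dagger$,
$$\liminf_{t\to0}h_t(p)\ge\sup_{q\in\Omega}\{(p\,|\,q)-h^\dagger(q)\}=h(p).$$
Thus $h_t\to h$ pointwise on $\Omega$. By convexity, the convergence is uniform on compact sets. □

## 3 Flatness of Typical Representations

Typical convex surfaces have zero curvature almost everywhere [22]. We need a different kind of flatness, in which the points of small curvature in a prescribed direction meet every continuum that is not too small. Write
$$\Delta h(p;u):=h(p+u)+h(p-u)-2h(p).$$

**Definition 11** Let $h\in H(S)$ be finite on $\Omega$, let $K\subset\Omega\setminus G$ be compact, and let $\kappa>0$. We call $h$ *$(K,\kappa)$-flat* if there is $\delta\in(0,\kappa)$ with the following property: for every $u\in B(0,\delta)$, every continuum $\Gamma\subseteq K$ of diameter at least $\kappa$ contains a point $p$ with
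$$\Delta h(p;u)\le\kappa\delta^2 .$$
We call $h$ *flat* if this holds for all such $K$ and $\kappa$.

We produce such points by creasing the conjugate function along a fine arrangement of hyperplanes.

**Lemma 12** *Let $g:Z\to\mathbb R$ be strictly convex and differentiable, with bounded and Lipschitz gradient. Let $K\subset Z$ be compact and $\kappa,\eta>0$. Then there are $\delta\in(0,\eta)$ and a convex function $\tilde g$ with $g-\eta\le\tilde g\le g$ such that, for every $u\in B(0,\delta)$, every continuum $\Gamma\subseteq K$ of diameter at least $\kappa$ contains a point $p$ with $\Delta\tilde g(p;u)\le\kappa\delta^2/2$.*

**Proof** Let $M$ bound both $|\nabla g|$ and the Lipschitz constant of $\nabla g$. Since $\nabla g$ is continuous and injective, there is $\beta>0$ such that $|\nabla g(p_1)-\nabla g(p_2)|\ge\beta$ whenever $p_1,p_2\in K$ and $|p_1-p_2|\ge\kappa$. Take $\varepsilon\in(0,1)$ with $M\varepsilon^2\le\kappa/2$, and a finite $\varepsilon/4$-net $A\subset B(0,2)$ of $B(0,2)$. Put
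$$\tau:=\varepsilon\beta/8,\qquad T:=\tau\mathbb Z\cap[-2M,2M].$$
For $\delta>0$ and $I\subseteq A\times T$, define
$$\omega_I(\xi):=\sum_{(w,t)\in I}|\langle w,\xi\rangle-t|,\qquad g_I:=(g^*+\delta\omega_I)^* .$$

The function $g^*$ is $1/M$-strongly convex and its domain lies in $B(0,M)$. The same holds for $g_I^*$. Hence $\nabla g_I$ exists and is $M$-Lipschitz, and
$$g-\delta\max_{B(0,M)}\omega_I\le g_I\le g.$$
If $\xi=\nabla g_I(p)$, then $\xi=\nabla g(p-\delta\zeta)$ for some $\zeta\in\partial\omega_I(\xi)$, and $|\zeta|\le2|A||T|$. We can therefore fix $\delta\in(0,\eta)$ so that, for every $I$,
$$g-\eta\le g_I\le g,\qquad|\nabla g_I-\nabla g|\le\tau/4\quad\text{on }Z. \tag{5}$$
We claim that $\tilde g:=g_{A\times T}$ has the required property.

Let $u$ and $\Gamma$ be given. Take $p_1,p_2\in\Gamma$ with $|p_1-p_2|\ge\kappa$, and put $d:=\nabla g(p_1)-\nabla g(p_2)$. The two vectors $u/\delta\pm\varepsilon d/(2|d|)$ lie in $B(0,2)$, and the scalar product of one of them with $d$ has modulus at least $\varepsilon|d|/2$. Approximating that vector by an element $w\in A$, we get
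$$|u-\delta w|\le\varepsilon\delta,\qquad|\langle w,d\rangle|\ge\varepsilon|d|/4\ge2\tau .$$
So there is $t\in T$ between $\langle w,\nabla g(p_1)\rangle$ and $\langle w,\nabla g(p_2)\rangle$, at distance at least $\tau/2$ from both.

Let $I:=(A\times T)\setminus\{(w,t)\}$. By (5) and the connectedness of $\Gamma$, there is $p\in\Gamma$ such that $\xi:=\nabla g_I(p)$ satisfies $\langle w,\xi\rangle=t$. Since $\tilde g^*=g_I^*+\delta|\langle w,\cdot\rangle-t|$, we have
$$p+[-\delta,\delta]w\subseteq\partial\tilde g^*(\xi).$$
Thus $\nabla\tilde g=\xi$ on this segment. Expanding $\tilde g$ at its endpoints $p\pm\delta w$ gives
$$\tilde g(p\pm u)\le\tilde g(p)\pm\langle\xi,u\rangle+\tfrac M2|u-\delta w|^2 .$$
Adding the two inequalities yields $\Delta\tilde g(p;u)\le M\varepsilon^2\delta^2\le\kappa\delta^2/2$. □

**Proposition 13** (Typical representations are flat) *If $(a,b)$ is admissible, then the flat functions form a residual subset of $\mathcal H(a,b)$.*

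**Proof** The condition of $(K,\kappa)$-flatness becomes stronger as $K$ grows and $\kappa$ decreases, so countably many pairs $(K,\kappa)$ suffice. We fix one and show that the $(K,\kappa)$-flat functions contain a dense open set.

Let $h\in\mathcal H(a,b)$. Replacing $h$ by $(1-t)h+ta$ with $t>0$ small, we may assume that $h<b$ on $\Omega\setminus G$. Let $K'\subset\Omega$ be compact, and let $\eta\in(0,\kappa)$ be so small that $K_1:=K+B(0,\eta)\subset\Omega\setminus G$.

For $p\in K_1$, take an affine minorant of $h$ that equals $h$ at $p$, and an affine minorant of $b$ that exceeds $h$ at $p$. A convex combination $\ell$ of the two, with a small positive weight on the second, satisfies $\ell\le b$, $\ell(p)>h(p)$, and $\ell<h+\eta$ on $K'$. By compactness, there are finitely many such functions $\ell_1,\dots,\ell_N$ with $\max_i\ell_i>h$ on $K_1$.

With $s$ as in (4) and $0<t<1$, put
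$$g:=(1-t)\,t\log\Big(\frac1N\sum_{i=1}^Ne^{\ell_i/t}\Big)+ts .$$
Then $g\le b$, and $g$ satisfies the assumptions of Lemma 12. As $t\to0$, it converges to $\max_i\ell_i$ uniformly on compact sets. Fix $t$ so that $g>h$ on $K_1$ and $g<h+\eta$ on $K'$.

Lemma 12, applied with a sufficiently small tolerance, gives $\delta<\eta$ and $\tilde g\le g$ with $\tilde g>h$ on $K_1$. The function $\tilde h:=\max\{h,\tilde g\}$ belongs to $\mathcal H(a,b)$, is within $\eta$ of $h$ on $K'$, and equals $\tilde g$ on $K_1$. Every element of $\mathcal H(a,b)$ within $\kappa\delta^2/8$ of $\tilde h$ on $K_1$ is $(K,\kappa)$-flat. □

## 4 Chebyshev Sets for Bregman-Type Distances

Let $h\in H(S)$ be finite on $\Omega$. Then $D_h$ is lsc on $\mathbb R^n\times U$ and continuous on $U\times U$, and $D_h(x,y)=0$ exactly when $x=y$.

If $r>0$ and $B(y_0,r)\subset U$, there are $\mu>0$ and an open neighborhood $N\subset B(y_0,r/2)$ of $y_0$ such that $D_h(x,y)\ge\mu$ whenever $|x-y_0|=r$ and $y\in N$. By convexity in $x$,
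$$D_h(x,y)\ge\mu\max\Big\{1,\frac{|x-y|}{2r}\Big\}\qquad\text{for all }x\notin B(y_0,r),\ y\in N. \tag{6}$$

We begin with the easy half of the Motzkin property. The argument is the one used in [2] for classical Bregman distances.

**Proposition 14** (Projections onto convex sets) *Let $h\in H(S)$ be Legendre and finite on $\Omega$. If $X\subseteq U$ is nonempty, convex and closed in $U$, then $X$ is $h$-Chebyshev and $D_h(X,\cdot)$ is lsc on $U$.*

**Proof** Let $y\in U$. By (6), the function $D_h(\cdot,y)$ attains its minimum over $\overline X$ at some point $\bar x$. The convex set $\overline X\times\{Sy\}$ meets $\Omega=\operatorname{int}\operatorname{dom}h$, so the optimality condition and Lemma 6(iii) give $\partial h(\bar x,Sy)\ne\emptyset$. By Lemma 6(i), $\bar x\in U\cap\overline X=X$. The minimizer is unique because $h$ is strictly convex on $\Omega$.

If $y_j\to y$, then $D_h(X,y_j)$ is bounded, so the projections of the $y_j$ are bounded by (6). Their cluster points lie in $\overline X$. Since $D_h$ is lsc, it follows that $\liminf_jD_h(X,y_j)\ge D_h(\bar x,y)$. □

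For the converse we need a criterion for convexity. Its proof is a discrete form of Birkhoff's curve shortening.

**Lemma 15** *Let $Y\subset\mathbb R^n$ be compact. Suppose that for every sufficiently small $\kappa>0$ there is $\delta\in(0,\kappa)$ such that*
$$\operatorname{dist}\Big(\frac{x+x'}2,Y\Big)\le\kappa\delta^2\qquad\text{whenever }x,x'\in Y,\ \ \frac\delta4\le|x-x'|\le\delta. \tag{7}$$
*Then $Y$ contains the segment joining any two points that lie in a connected subset of $Y$.*

**Proof** Let $Y\subseteq B(0,R)$ with $R>0$. Take a small $\kappa<\min\{1/4,1/(256R)\}$ and the corresponding $\delta$, so that $\kappa\delta^2<\delta/16$. The two points, which we may assume distinct, are joined by chains $x_0,\dots,x_N$ in $Y$ with steps of length at most $\delta$. Among all such chains, with $N$ arbitrary, choose one minimizing
$$\sum_{i=1}^N\Big(|x_i-x_{i-1}|^2+\frac{\delta^2}{16}\Big).$$
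A minimizer exists, since this cost bounds $N$ and $Y$ is compact. We compare it with other chains by means of the identity
$$|z-x|^2+|z-x'|^2=\tfrac12|x-x'|^2+2\big|z-\tfrac{x+x'}2\big|^2 .$$

If a step had length at least $\delta/2$, inserting the point provided by (7) would change the cost by at most $\delta^2(-\frac18+\frac1{128}+\frac1{16})<0$. So all steps are shorter than $\delta/2$, and $l_i:=|x_{i+1}-x_{i-1}|<\delta$ for $0<i<N$.

Deleting $x_i$ changes the cost by at most $l_i^2/2-\delta^2/16$, so $l_i\ge\delta/4$. Hence (7) applies to $x_{i-1}$ and $x_{i+1}$. Replacing $x_i$ by the point that it provides cannot lower the cost. With $m_i:=(x_{i-1}+x_{i+1})/2$, this gives
$$|x_i-m_i|\le\kappa\delta^2 .$$
Consequently,
$$|x_{i+1}|^2+|x_{i-1}|^2-2|x_i|^2=\frac{l_i^2}2+2\big(|m_i|^2-|x_i|^2\big)\ge\frac{\delta^2}{32}-4R\kappa\delta^2\ge\frac{\delta^2}{64}.$$

For every unit vector $\theta$, the sequence $\langle\theta,x_i\rangle+128\kappa|x_i|^2$ therefore has nonnegative second differences. So it lies below the linear interpolation of its end values. With $\bar x_i:=x_0+\frac iN(x_N-x_0)$, we obtain $|x_i-\bar x_i|\le128\kappa R^2$.

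Consecutive points $\bar x_i$ are at most $\delta$ apart. Thus every point of the segment is within $128\kappa R^2+\kappa$ of $Y$. Letting $\kappa\to0$ completes the proof. □

The next theorem is the central step. The fixed point mapping in its proof is adapted from Vlasov [21]. We use a whole continuum of its fixed points, and this continuum must pass through a point at which $h$ is almost flat.

**Theorem 16** (Continuous selections force convexity) *Let $h\in H(S)$ be finite on $\Omega$ and flat, and let $X\subseteq U$ be nonempty and closed in $U$. Suppose that $P_X^h$ has a continuous selection $P$ on an open set $W$ with $X\subseteq W\subseteq U$. Then the connected components of $X$ are convex and open in $X$.*

**Proof** We have $P(x)=x$ on $X$. For every ball $B\subset W$, the subset $P(B)$ of $X$ is path connected and contains $X\cap B$. So the components of $X$ are open in $X$ and path connected. It suffices to show that $X$ contains the segment joining the endpoints of any path in $X$.

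Such a path lies in the interior of a polytope contained in $U$. For $R$ large, each half-space defining the polytope contains a ball of radius $R$ that contains the path. Let $C\subset U$ be the intersection of these balls. We shall verify the hypothesis of Lemma 15 for the compact set $Y:=X\cap C$.

Take $r>0$ with $Y':=Y+B(0,3r)\subset W$. The set
$$K:=\{(c,Sy):\operatorname{dist}(c,Y)\le r,\ r\le|y-c|\le2r\}$$
is a compact subset of $\Omega\setminus G$. The numbers
$$\mu:=\min_K(h-\pi),\qquad\gamma:=\min\{|Sy-Sy'|:y,y'\in Y',\ |y-y'|\ge r\}$$
are positive. Given $0<\kappa\le1/(128R)$, put $\kappa':=\min\{\kappa,\gamma,r,\mu\kappa/r\}$. Let $\delta<\kappa'$ be provided by $(K,\kappa')$-flatness.

Let $x,x'\in Y$ satisfy $\delta/4\le|x-x'|\le\delta$, and let $c$ be their midpoint. If $c\in X$, then $c\in Y$ and there is nothing to prove. Otherwise,
$$T(y,\rho):=c+\rho\,\frac{c-P(y)}{|c-P(y)|}$$
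defines a continuous mapping from $B(c,2r)\times[r,2r]$ to $B(c,2r)$. Its fixed points satisfy $|y-c|=\rho$.

Let $\Gamma$ be the image, under $(y,\rho)\mapsto(c,Sy)$, of the continuum given by Lemma 1. Then $\Gamma$ is a continuum in $K$ of diameter at least $\gamma\ge\kappa'$. Flatness, with $u=(x-c,0)$, gives $y$ and $\rho$ such that $T(y,\rho)=y$ and
$$D_h(x,y)+D_h(x',y)-2D_h(c,y)\le\kappa'\delta^2. \tag{8}$$

Put $\lambda:=|P(y)-c|/\rho$. The fixed point equation says that $c=(P(y)+\lambda y)/(1+\lambda)$. Since $D_h(\cdot,y)$ is convex and vanishes at $y$,
$$D_h(P(y),y)\ge(1+\lambda)D_h(c,y).$$
Both $D_h(x,y)$ and $D_h(x',y)$ are at least $D_h(P(y),y)$. So (8) yields $2\lambda\mu\le\kappa'\delta^2$, and hence
$$|P(y)-c|\le2r\lambda\le\kappa\delta^2 .$$

Finally, if $B(o,R)$ is one of the balls defining $C$, then $|c-o|^2\le R^2-\delta^2/64$. Hence $|c-o|\le R-\delta^2/(128R)\le R-\kappa\delta^2$. Thus $P(y)\in X\cap C=Y$, which proves (7). □

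**Theorem 17** (Convexity of Chebyshev sets) *Let $h\in H(S)$ be finite on $\Omega$, Legendre and flat, and let $X\subseteq U$ be nonempty.*

(i) *If $X$ is connected and closed in $U$, and $P^h_X(y)$ is a singleton for all $y$ in some neighborhood of $X$, then $X$ is convex.*

(ii) *$X$ is $h$-Chebyshev if and only if it is convex and closed in $U$.*

(iii) *$D_h(x,\cdot)$ has a unique minimizer over $X$ for every $x\in U$ if and only if $S(X)$ is convex and closed in $V$.*

**Proof** Suppose that $X$ is closed in $U$ and $P_X^h(y)=\{P(y)\}$ for all $y$ near $X$. For $y_0\in X$, shrink the set $N$ in (6) so that $P$ is defined on $N$ and $D_h(y_0,\cdot)<\mu$ there. Then $P(N)$ lies in the compact set $X\cap B(y_0,r)$. Continuity of $D_h$ and uniqueness of the minimizers imply that $P$ is continuous on $N$. So Theorem 16 applies to $X$, with $W$ the union of these sets $N$. In particular, (i) holds.

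In (ii), sufficiency is Proposition 14. Conversely, let $X$ be $h$-Chebyshev. If $y\in\overline X\cap U$, then $D_h(X,y)=0$, so $y=P(y)\in X$. Thus $X$ is closed in $U$. By the preceding paragraph, its components $X_i$ are convex and open in $X$. There are therefore at most countably many of them, and each is closed in $U$.

By Proposition 14, the infimum $D_h(X_i,y)$ is attained and is lsc in $y$. Therefore
$$P^{-1}(X_i)=\bigcap_{x\in X}\{y\in U:D_h(X_i,y)\le D_h(x,y)\}$$
is closed in $U$. These sets partition $U$, and $X_i\subseteq P^{-1}(X_i)$. A segment joining two different components would contradict Lemma 2. So $X$ has only one component, and it is convex.

For (iii), note that $S^{-1}$ also satisfies our standing assumptions, and that $h\circ J\in H(S^{-1})$ is Legendre and flat. Since $D_{h\circ J}(Sy,Sx)=D_h(x,y)$, it suffices to apply (ii) to $S(X)$. □

Statement (i) has no Euclidean counterpart, since every point near a circle has a unique nearest point on it.

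We now drop the standing assumptions and state the main result.

**Theorem 18** (Bunt–Motzkin theorem for maximally monotone operators) *Let $S$ be a maximally monotone operator on $\mathbb R^n$ that is single-valued on its domain, and let $\Omega=\operatorname{dom}S\times\operatorname{ran}S$. The following statements are equivalent:*

(a) *$S$ is strictly monotone and rectangular.*

(b) *$S$ has a Legendre representation that is finite on $\Omega$.*

(c) *$S$ has a Legendre representation that is finite on $\Omega$ and has the Motzkin property.*

*In this case, among the representations finite on $\Omega$, with the topology of uniform convergence on compact subsets of $\Omega$, those that are Legendre and satisfy (i)–(iii) of Theorem 17 form a residual set.*

*If $S$ is paramonotone, then (a)–(c) are also equivalent to:*

(d) *For some $h\in H(S)$, every closed segment in $\operatorname{dom}S$ is $h$-Chebyshev.*

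**Proof** Assume (a). The pair $(F,\sigma)$ is admissible, and $\mathcal H(F,\sigma)$ is the set of all representations finite on $\Omega$. Propositions 10 and 13 and Theorem 17 give the residuality statement, and hence (c). Clearly (c) implies (b) and (d).

Let $h$ be as in (b). Since $F\le h$, the operator is rectangular. For $p\in G$ we have $h(p)+h^\dagger(p)=(p\,|\,p)$, so $G\subseteq\operatorname{dom}\partial h$. Suppose that $\pi(p-q)=0$ for distinct $p,q\in G$. Then $\pi$ is affine on the segment joining them, and convexity forces $h=\pi$ there. The segment thus lies in $G$, contradicting essential strict convexity. This proves (a).

Let $h$ be as in (d), and let $y\in U$. If $D_h(\cdot,y)$ were identically $+\infty$ on a nondegenerate segment in $U$, all points of that segment would be projections of $y$. So the closure of the convex set $\operatorname{dom}D_h(\cdot,y)$ contains the open set $U$, and hence so does the set itself. Therefore $S$ is rectangular.

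If $Sx=Sy$, then both $x$ and $y$ are projections of $y$ onto the segment joining them, so $x=y$. An injective paramonotone operator is strictly monotone. Thus (d) implies (a) in the paramonotone case. □

For a Legendre function $f$, let $D^f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$ be its classical Bregman distance. It equals $D_b$ for the representation $b(x,x^*):=f(x)+f^*(x^*)$ of $\nabla f$.

**Corollary 19** (Correction of classical Bregman distances) *Let $f$ be a Legendre function on $\mathbb R^n$ and $0<\varepsilon<1$. Then $\nabla f$ has a Legendre representation $h$ that satisfies (i)–(iii) of Theorem 17 and*
$$(1-\varepsilon)D^f\le D_h\le D^f\qquad\text{on }\mathbb R^n\times\operatorname{int}\operatorname{dom}f .$$

**Proof** The operator $S=\nabla f$ satisfies the standing assumptions, and $b=b^\dagger$ is finite on $\Omega$. Put $a:=(1-\varepsilon)b+\varepsilon F$. Every $h\in H(S)$ between $a$ and $b$ satisfies the displayed inequalities. By Propositions 10 and 13 and Theorem 17, it suffices to check that $(a,b)$ is admissible.

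Let $b(p)+a^\dagger(q)=(p\,|\,q)$. Since $a\le b$ and $b^\dagger\le a^\dagger$, we get $a(p)=b(p)<\infty$ and $Jq\in\partial b(p)$. Hence $p=(x,\nabla f(y))$ and $q=(y,\nabla f(x))$ for some $x,y\in U$, and
$$0=b(p)-F(p)=\inf_{z\in U}\{D^f(x,z)+D^f(z,y)\}.$$
By (6), any minimizing sequence converges to $y$. So $D^f(x,y)=0$, which gives $x=y$ and $p=q$. □

The correction is really needed. We include the following elementary observation for comparison and claim no novelty for it.

**Proposition 20** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex, but not supercoercive. Then there is a closed nonconvex set on which $D^f(\cdot,y)$ has a unique minimizer for every $y\in\mathbb R^n$.*

**Proof** The mapping $\nabla f$ is not onto. After subtracting a linear function from $f$, we may assume that $\nabla f$ never vanishes. Take $t>\inf f$ and $X:=\{f\ge t\}$. If $X$ were convex, then it and its complement would be nonempty convex sets. So $f$ would be constant on a hyperplane, which is impossible.

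A point of $X$ is its own unique projection. Let $y\notin X$ and $v:=\nabla f(y)$. Since $f-\langle\cdot,v\rangle$ is coercive, $\langle\cdot,v\rangle$ attains its maximum over $\{f\le t\}$ at some point $\bar x$. There $f(\bar x)=t$ and $v=\lambda\nabla f(\bar x)$ with $\lambda>0$.

We have $\langle\bar x-y,\nabla f(\bar x)\rangle\ge t-f(y)>0$, so strict monotonicity gives $\lambda<1$. Up to an additive constant,
$$D^f(\cdot,y)=(1-\lambda)f+\lambda D^f(\cdot,\bar x),$$
and $\bar x$ is the only minimizer of this function on $X$. □

## 5 Conclusions

We have shown that a single-valued maximally monotone operator on $\mathbb R^n$ has a Legendre representation finite on the product of its domain and range exactly when it is strictly monotone and rectangular. For a typical such representation, the projections introduced in [17] exist and are unique precisely on the nonempty, relatively closed convex subsets of the domain. This gives a Bunt–Motzkin theorem for operators without a potential. For gradients, it shows that Bregman-type distances can satisfy that theorem where the classical distance does not.

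Our proofs are finite-dimensional and do not give a formula for the representation. By Proposition 20, "typical" cannot be replaced by "every", even among Legendre representations. We do not characterize the operators that are not paramonotone and have a representation, possibly not Legendre, with the Motzkin property.
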